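\documentclass[letterpaper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yes}{\Pi_{\mathrm{YES}}}
\newcommand{\no}{\Pi_{\mathrm{NO}}}

\title[Verifying Well-Separated Clusters in One Pass]{Verifying Well-Separated Clusters in One Pass: a Fourth-Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Call a set of vectors $(k,\eps,\delta)$-separated if it consists of at most $k$ clusters of radius $\eps$, any two at distance at least $\delta$. Call it $(\alpha k,\delta)$-far if some $\alpha k$ of its vectors are pairwise at least $\delta$ apart. We determine, up to a constant factor in the exponent, the memory needed to tell these cases apart in one pass over $n$ Euclidean vectors. For every fixed $\alpha>1$ and fixed $c=\delta/\eps\ge120$, it is $n^{\Theta_\alpha(1/c^4)}$ in the worst case over $k$ and the dimension. Random bits are free and running time is unrestricted.

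The exponent is the square of the exponent $1/c^2$ of optimal locality-sensitive hashing. The algorithm samples clusters with a Poisson field of balls, and pays for the information it discards with an increase in variance. The lower bound holds for all one-pass algorithms. It also applies to the clustering promise problem of Gon\c{c}alves, Keren, Shahar and Yehuda, where the clusters need not be separated. The upper bound uses the separation.
\end{abstract}

\maketitle

\section{Introduction}
Counting the clusters in a stream of noisy vectors is easy if one trusts that the vectors do form clusters. We ask how much memory is needed without that trust.

Gon\c{c}alves, Keren, Shahar and Yehuda \cite{GKSY} posed the problem of distinguishing a set covered by $k_1$ balls of radius $\eps$ from a set containing $k_2$ vectors that are pairwise $\delta$ apart. Their test keeps only the maxima of a few random fields. They observe that it fails for some parameters and deteriorates with the dimension, which raises the question of what any algorithm can do. We answer it when $k_2/k_1$ and $\delta/\eps$ are constants and the $k_1$ clusters are themselves $\delta$ apart. Two examples show where the difficulty lies.

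\subsection{Counting Last Occurrences}
Suppose the stream is known to consist of well-separated clusters. Sample vectors independently, and drop a sampled vector when a nearby one arrives. Only the last vector of a cluster can survive, so the survivors give an estimate of the number of clusters. This is the distinct-count method of \cite{CVM} with equality replaced by proximity. It stores a logarithmic number of vectors in any dimension.

\subsection{A Cluster that Drifts}
Now let each cluster travel a distance of $10\delta$ in small steps. The estimate does not change, although the data now contains ten times as many far-apart vectors. To notice this, an algorithm must remember where a cluster was early in its life. That is hard if the cluster appears at an unknown time, moves quickly at first, and then slows down. Almost all of its vectors then lie at its final position.

\subsection{Our Contribution}
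The precise definitions are in Section~\ref{sec:prelim}. Memory is the number of bits kept between arrivals. Random bits are free and time is unrestricted.

\begin{theorem}\label{thm:main}
There are absolute constants $a,A>0$ with the following property. Fix $\alpha>1$ and $c=\delta/\eps\ge120$, and let $n$ be sufficiently large.
\begin{enumerate}
\item For every $k$ and every dimension, there is a one-pass algorithm with $n^{A/c^4}$ bits of memory that distinguishes $(k,\eps,\delta)$-separated streams from $(\alpha k,\delta)$-far streams of length at most $n$, with high probability.
\item For some $k$, in dimension $O(\log n)$, every one-pass algorithm that does so with probability $2/3$ needs $n^{a/(\alpha c)^4}$ bits.
\end{enumerate}
\end{theorem}

A separated set is covered by $k$ balls of radius $\eps$, so part (2) applies to the problem of \cite{GKSY} as well. For constant $k_2/k_1$ and $\delta/\eps$, no choice of field or kernel gives a sketch of polylogarithmic bit size in high dimension. Part (1) gives a count that is safe on every input.

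\begin{corollary}\label{cor:count}
Fix $0<\eta\le1$ and $c\ge120$. In the same model, one pass and $n^{A/c^4+o(1)}$ bits suffice to output a number $\hat k$ with the following guarantees, each with high probability. On every stream, at most $\hat k$ vectors are pairwise $\delta$ apart. On a $(k,\eps,\delta)$-separated stream, $\hat k\le(1+\eta)k$.
\end{corollary}

The exponent is a product of two factors $1/c^2$. The algorithm samples a cluster through the random balls of radius about $\delta$ that it meets. After atypical balls are filtered out, only $n^{O(1/c^2)}$ of them remain. With room for $q$ balls, the sample must therefore be thinned about $\log n/(c^2\log q)$ times, and each thinning may lose the beginning of the cluster. A variance argument lets us survive $c^2$ such losses, each of which shifts our reference point by only about $\eps/c$. Hence $\log q\approx(\log n)/c^4$ suffices.

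\subsection{Previous Work}
Chen and Zhang \cite{CZ16,CZ18} studied distinct counting and sampling with near-duplicates in Euclidean space. Zhang \cite{Z} gave $\tilde O(\sqrt n)$-word algorithms for general metrics, and an $\Omega(\sqrt n)$ lower bound on data with no gap between clusters. MaxSketch \cite{TCT} counts clusters using maxima of Gaussian projections. Its guarantee assumes that the input is clustered, with nearly orthogonal centers and radius $O(1/\log n)$ times the separation.

The familiar trade-offs in high dimension have exponent $1/c$ or $1/c^2$. Consistent hashing gives $n^{O(1/c)}$ space for facility location \cite{CJKVY}. The optimal exponent of Euclidean locality-sensitive hashing is $1/c^2$ \cite{AI,MNP,OWZ}. Up to a factor logarithmic in $c$, it is also the exponent of diameter estimation in streams with deletions \cite{I,PSW}. Our lower bound uses no deletions. We know of no earlier bound of either kind in Theorem~\ref{thm:main}.

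Several ingredients are borrowed. Hashing by random balls is from \cite{AI}, and merge-and-reduce goes back to \cite{BS}. That a center can move only at the price of a growing radius is the principle behind coresets for enclosing balls \cite{BC}. The work closest in technique is that of Giliberti, Hajiaghayi and Monemizadeh \cite{GHM} on one enclosing ball. It uses mean--variance summaries, and a hybrid argument on a tree of nearly orthogonal directions that rules out approximation factors below $2/\sqrt e$. Our filter uses multiplicative weights \cite{AHK}. Our lower bound uses Hellinger distance as in \cite{BJKS}, and noise estimates in the spirit of \cite{MNP,OWZ}.

\subsection{Paper Structure}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} constructs the summaries and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bound, using a lemma whose proof is in Section~\ref{sec:insertion}. Section~\ref{sec:conclusions} lists what remains open.

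\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|x|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The variance of a random vector $X$ is $\E|X-\E X|^2$. Throughout, $\alpha$ and $c$ are fixed and $n$ is large. In the proofs, implied constants may depend on $\alpha$ and $c$. \emph{With high probability} (w.h.p.) means with probability $1-n^{-\Omega(1)}$. Repeated vectors count as different points of the stream.

\subsection{The Promise Problem}
\begin{definition}
A set is \emph{$(k,\eps,\delta)$-separated} if it is a union of at most $k$ clusters, each contained in a ball of radius $\eps$, such that points of different clusters are at distance at least $\delta$. These sets form $\yes$.
\end{definition}

\begin{definition}
A set is \emph{$(\alpha k,\delta)$-far} if it has a subset of size at least $\alpha k$ whose pairwise distances are all at least $\delta$. These sets form $\no$.
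\end{definition}

The input is a stream of at most $n$ vectors of norm at most $n\eps$, in any dimension and any order. An algorithm with $s$ bits of memory has $2^s$ states. Its next state is an arbitrary function of its current state, the arriving vector and a read-only random string. It knows $n,k,\alpha,\eps,\delta$, and must accept on $\yes$ and reject on $\no$. Nothing else is assumed about inputs in $\no$.

\subsection{Dimensionality Reduction and Tracks}\label{sec:tracks}
Our algorithm first applies a Johnson--Lindenstrauss map \cite{JL} into dimension $d=\lceil A_0\ln n\rceil$, with $A_0$ absolute. W.h.p.\ this preserves all distances and norms within a factor $1\pm0.1$. It then divides by $2.5\eps$ and rounds to a grid, moving each point by at most $0.01$. A point now takes $O(\log^2n)$ bits. Put
\[
R=\lfloor c/30\rfloor\ge4 .
\]
Distances at most $2\eps$ have become at most $1$, and distances at least $\delta$ have become at least $10R$. We use these coordinates here and in Section~\ref{sec:upper}.

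Given a point $y$, let $x$ be the first later point within distance $2$ of it. If $x$ exists and $|x-y|\le1$, we call $x$ the \emph{successor} of $y$. A \emph{track} is a maximal chain of successors.

\begin{lemma}
The tracks partition the stream. On $\yes$ they are exactly the clusters.
\end{lemma}
\begin{proof}
Suppose $y$ and a later point $y'$ have the same successor $x$. Then $|y-y'|\le2$ and $y'$ precedes $x$, a contradiction. The second claim holds because clusters have diameter at most $1$ and are more than $2$ apart.
\end{proof}

A track can be followed from any of its points by storing its latest point and whether it has ended.

\subsection{Poisson Processes and Noise}
Let $\T^d=(\R/2\pi\mathbb Z)^d$, with the uniform probability measure. Let $\mathcal D$ be a uniform Poisson process on it with mean size $\kappa$. For an event $\mathcal A$ and a bounded $f\ge0$, the Mecke and Laplace formulas \cite{LP} state that
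\begin{equation}\label{eq:poisson}
\begin{split}
\E\Big[1_{\mathcal A}(\mathcal D)\sum_{x\in\mathcal D}f(x)\Big]&=\kappa\int f(x)\Pr(\mathcal D\cup\{x\}\in\mathcal A)\,dx,\\
\E\, e^{-\sum_{x\in\mathcal D}f(x)}&=e^{-\kappa\int(1-e^{-f})}.
\end{split}
\end{equation}
Weissler \cite{W} proved that the heat operator $e^{\tau\Delta}$ on the circle is a contraction from $L^2$ to $L^r$ when $r\le1+e^{2\tau}$. This property tensorizes. So if $\mathcal Nf(p)=\E f(p+Z)$ with $Z\sim N(0,I_d/L)$, then
\begin{equation}\label{eq:hyper}
\|\mathcal Nf\|_{2+1/L}\le\|f\|_2 .
\end{equation}

\section{Summaries from a Poisson Field}\label{sec:upper}
We first define a small summary for every track, as if memory were unlimited. We show that the summaries detect every track that travels far. The algorithm then maintains a random sample of their contents. The parameters are
\[
T=R^4,\qquad F=\lceil n^{1/T}\rceil,\qquad q=e^{3d/R^4},\qquad \gamma_i=16^{\,i-T-1}\quad(0\le i\le T).
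\]

\subsection{Sites and Tests}
The \emph{sites} form a Poisson process in $\R^d$, with $d^2$ sites expected in a ball of radius $R$. Each site has an independent \emph{rank}, with $\Pr(\text{rank}\ge j)=q^{-j}$ for integers $j\ge0$.

Fix a maximal subset of $\R^d$ with pairwise distances at least $1$, and call its elements \emph{tests}. Every point has a test within distance $1$ and, by volume, at most $7^d$ tests within distance $3$. For a stream point $y$ and a site $u\in B(y,R)$, the pair $(u,y)$ \emph{fails} the test $z$ if
\[
|z-y|\le2\qquad\text{and}\qquad|u-z|^2>R^2+5 .
\]

\begin{lemma}\label{lem:sites}
W.h.p., the following hold for every stream point $y$.
\begin{enumerate}
\item[(a)] The ball $B(y,R)$ contains between $d^2/2$ and $2d^2$ sites $u$. Each test is failed by at most a $\gamma_0$ fraction of these pairs $(u,y)$.
\item[(b)] At most $2d^2$ sites of rank at least $R^2$ lie within $\sqrt{R^2+5}$ of the test nearest to $y$.
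\end{enumerate}
\end{lemma}
\begin{proof}
If $(u,y)$ fails $z$, then $2\langle u-y,y-z\rangle>1$. For $u$ uniform in $B(y,R)$ and $|z-y|\le2$, this quantity has second moment at most $16R^2/d$. So the number of failing sites is Poisson with mean $O(d)$, and exceeds $\gamma_0d^2/2$ with probability $e^{-\Omega(d^2)}$. The count in (b) is Poisson with mean
\[
d^2(1+5/R^2)^{d/2}q^{-R^2}\le d^2 .
\]
The remaining bounds therefore also fail with probability $e^{-\Omega(d^2)}$. Take a union bound over $O(n7^d)$ events.
\end{proof}

We assume these events from now on.

\subsection{Constructing the Summaries}
Place the stream positions, in order, at the leaves of a complete $F$-ary tree of height $T$. We identify a node with its interval of positions. Fix a track. If it meets a node $v$, let $x_v$ be its last point in $v$.

A \emph{token} is a tuple $(u,y,\mu,\ell,j)$. It has a \emph{start} $y$ on the track, a site $u\in B(y,R)$, a \emph{center} $\mu\in\R^d$ and a \emph{type} $(\ell,j)$. It fails a test if $(u,y)$ does.

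The summary $\Sigma(v)$ is empty if the track misses $v$. Otherwise it contains the \emph{fresh} tokens $(u,x_v,x_v,0,0)$ for all sites $u\in B(x_v,R)$. If $v$ has height $i\ge1$, further tokens are obtained from the summaries of its children in four steps. Tokens remember which child they came from, and all choices are made lexicographically.

\smallskip\noindent\textbf{Step 1: alarms.}
A token \emph{raises an alarm}, and is deleted, if a point of the track in a later child is at distance more than $1$ from its start.

\smallskip\noindent\textbf{Step 2: moves.}
For $\ell=0,1,\dots$ in turn, the tokens whose current type has first coordinate $\ell$ act simultaneously. Each looks in the later children for a token of its own type with center $\mu'$ satisfying $|\mu'-\mu|\ge2/R$. If there is one, it moves $\mu$ a distance $1/R$ towards $\mu'$ and increases $\ell$ by one.

\smallskip\noindent\textbf{Step 3: the filter.}
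Treat each type separately. Accept all tokens in the last child that has this type, and let $\mu^*$ be one of their centers. Give weight $1$ to each test in $B(x_v,3)$ and open an empty \emph{batch}. Scan the remaining children from last to first, doing the following for each.
\begin{itemize}
\item Accept a token if the tests it fails carry at most a $\gamma_i/8$ fraction of the total weight.
\item For each site that has an accepted token in this child and none in a later child, put one such token in the batch.
\item If the batch now has at least $qd^2$ tokens, close it and open a new one. Multiply the weight of each test $z$ by $1+f(z)$, where $f(z)$ is the fraction of the closed batch that fails $z$.
\end{itemize}
If $d^2$ batches have been closed, the scan \emph{overflows}: it stops, and no more tokens are accepted.

\smallskip\noindent\textbf{Step 4: output.}
For each type and each site, find the earliest child in which that site has accepted tokens of that type, and add those tokens to $\Sigma(v)$. In addition, consider each token $(u,y,\mu,\ell,j)$ that was put in a batch. If $j<R^2$ and $u$ has rank greater than $j$, add its \emph{promoted copy} $(u,y,\mu^*,\ell,j+1)$.

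\smallskip
By construction $j\le R^2$, and the site of a token has rank at least $j$.

\subsection{Properties of the Summaries}
\begin{lemma}\label{lem:moves}
Every token at $v$, at any stage after Step 1, has the following properties. All points of the track from $y$ to $x_v$ lie in $B(y,1)$. Some distribution on these points has mean $\mu$ and variance at least $\ell/R^2$. In particular $|\mu-y|\le1$ and $\ell\le R^2$.

After Step 2, tokens of the same type in different children have centers within $2/R$ of each other.
\end{lemma}
\begin{proof}
The first property follows from Step 1, by induction on the height. The second holds for fresh tokens. In a move, let $D=|\mu-\mu'|\ge2/R$, and mix the two distributions, giving weight $\lambda=1/(RD)$ to the later one. The mixture is supported on points from $y$ onwards, and its mean is the new center. Its variance is at least
\[
\frac{\ell}{R^2}+\lambda(1-\lambda)D^2=\frac{\ell}{R^2}+\frac DR-\frac1{R^2}\ge\frac{\ell+1}{R^2}.
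\]
A promoted copy inherits the distribution of a token in a later child. A distribution in a unit ball has variance at most $1$, so $\ell\le R^2$. The last claim holds because the earlier token would otherwise have moved.
\end{proof}

\begin{lemma}\label{lem:size}
Every summary has at most $N=q\,d^{O(1)}$ tokens, and a token takes $O(\log^2n)$ bits.
\end{lemma}
\begin{proof}
There are at most $J=(R^2+1)^2$ types. Let $N_i$ be the largest number of sites in a summary at height $i$, and $P_i$ the largest number of tokens with one site. A batch has at most $qd^2+N_{i-1}$ tokens, so
\[
N_i\le 2d^2+J\big(N_{i-1}+d^2(qd^2+N_{i-1})\big),\qquad P_i\le1+J(P_{i-1}+1).
\]
As $T$ is constant, $N_i\le q\,d^{O(1)}$ and $P_i=O(1)$. A site is specified by the start and an index at most $2d^2$. A center is specified exactly by a list of $2^\ell=O(1)$ stream points.
\end{proof}

Call a probability distribution on tokens \emph{$\gamma$-good} if it fails each test with probability at most $\gamma$. The next lemma shows that an overflow always leaves a good replacement for the tokens it discards.

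\begin{lemma}\label{lem:overflow}
W.h.p.\ the following holds for all tracks and nodes. If the scan for type $(\ell,j)$ overflows at height $i$, then $j<R^2$, and the promoted copies from that scan carry a $\gamma_i$-good distribution.
\end{lemma}
\begin{proof}
Let $f_b(z)$ be the fraction of batch $b$ that fails $z$. All tokens in a batch were accepted under the same weights, so closing it multiplies the total weight by at most $1+\gamma_i/8$. Hence, for each test $z\in B(x_v,3)$,
\[
2^{\sum_bf_b(z)}\le\prod_b(1+f_b(z))\le7^d e^{d^2\gamma_i/8}.
\]
For large $d$ this gives
\begin{equation}\label{eq:regret}
d^{-2}\sum_bf_b(z)\le\gamma_i/4 .
\end{equation}
No other test can be failed, since all starts lie in $B(x_v,1)$.

Let $z$ be the test nearest to $x_v$. It is within $2$ of every start. By \eqref{eq:regret}, some batch has $f_b(z)\le1/2$. The sites in a batch are distinct, so at least $qd^2/2>2d^2$ sites of rank at least $j$ lie within $\sqrt{R^2+5}$ of $z$. Lemma~\ref{lem:sites}(b) gives $j<R^2$.

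Steps 1--3 never compare tokens with different $j$. The batches with a given $j$ are therefore determined by the stream, the sites and the values $\min(\text{rank},j)$. Given these, the tokens in a closed batch are promoted independently with probability $1/q$, and at least $d^2$ promotions are expected. By Chernoff's bound, except with probability $7^de^{-\Omega(d^2)}$, the batch has promoted copies and at most a fraction $f_b(z)+\gamma_0/2$ of them fail any test $z$. There are $O(nd^2)$ batches in all, so w.h.p.\ this holds for every closed batch.

Now choose a closed batch uniformly, and then one of its promoted copies uniformly. By \eqref{eq:regret}, this distribution is $\gamma_i$-good.
\end{proof}

\begin{proposition}\label{prop:alarm}
Assume the events of Lemmas~\ref{lem:sites} and~\ref{lem:overflow}. Let $v$ contain the first point of a track. Suppose that after $x_v$ the track leaves $B(x_v,3R+2)$. Then some token whose site is in $B(x_v,4R+1)$ raises an alarm.
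\end{proposition}
\begin{proof}
Suppose not. We claim that for each node $w$ on the path from $v$ to the root, of height $i$, there is a $\gamma_i$-good distribution on tokens of $\Sigma(w)$ that share a center $\mu$ and a type $(\ell,j)$, with
\begin{equation}\label{eq:drift}
|\mu-x_v|\le(\ell+2j)/R .
\end{equation}
The right side is at most $3R$. By Lemma~\ref{lem:moves}, such tokens have starts in $B(x_v,3R+1)$ and sites in $B(x_v,4R+1)$, so they raise no alarm. Thus the points of the track in the later siblings of $w$ lie in $B(x_v,3R+2)$. Every point after $x_v$ is in such a sibling, so the claim gives a contradiction.

For $w=v$, take the uniform distribution on the fresh tokens. Now pass from $w$ to its parent. The tokens survive Step 1 and all make the same moves in Step 2. Each move preserves \eqref{eq:drift}. Consider the scan for their resulting type.

If it overflows before reaching $w$, use the distribution of Lemma~\ref{lem:overflow}. Its center $\mu^*$ is within $2/R$ of $\mu$ by Lemma~\ref{lem:moves}, and $j$ increases by one. So \eqref{eq:drift} persists.

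Otherwise, either all tokens of this type in $w$ are accepted outright, or they are all judged under the same weights. In the latter case a random token from our distribution fails, in expectation, at most a $\gamma_i$ fraction of the weight. The threshold is $\gamma_{i+1}/8=2\gamma_i$, so by Markov's inequality the token is accepted with probability at least $1/2$. Conditioning on acceptance gives a $2\gamma_i$-good distribution. Finally, $w$ is the first child that meets the track, so Step 4 outputs all its accepted tokens.
\end{proof}

\subsection{Algorithm and Analysis}
Call a point $y$ \emph{alarming} if $y=x_w$ for some node $w$, and a point of its track in a later sibling of $w$ is at distance more than $1$ from $y$.

\medskip
\begin{mdframed}
\textbf{Input.} The stream, transformed as in Section~\ref{sec:tracks}.

Let $\rho=\min(1,d/k)$ and $\theta=(\alpha-1)/3$.
\begin{enumerate}
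\item Mark each stream position and each site independently with probability $\rho$.
\item Reject if a marked point is alarming.
\item Maintain the tokens with marked sites. Reject if one raises an alarm.
\item Reject if the memory ever exceeds the bound \eqref{eq:memory}.
\item At the end, reject if more than $(1+\theta)\rho k$ marked points have no successor. Otherwise accept.
\end{enumerate}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The marks are independent of the tracks and summaries.

\emph{Implementation.} Call a node \emph{pending} if it has ended and its parent has not. We keep a marked point, and follow its track, while it is the latest point of that track or equals $x_w$ for a pending $w$. This implements (2) and (5).

We keep a marked site while it is within $R$ of the latest point of a track. This lets us create its fresh tokens. We also keep its tokens in the summaries of pending nodes. For each such token we follow its track, and compute the \emph{complete} summaries of that track in the later siblings. This is possible because those siblings have not yet begun. Doing it bottom-up takes room for $O(FN)$ tokens, with Step 1 checked as points arrive.

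The fate of a token in Steps 2--4 depends only on the later children and on the other tokens with the same site and track. So when a node ends, we can compute exactly the tokens of its summary that have marked sites.

\emph{Case $\yes$.} Each track has diameter at most $1$, so (2) and (3) never reject. There are at most $k$ tracks, so w.h.p.\ (5) does not reject.

At any time, $O(kF)$ points and $O(kFN)$ sites would be kept if they were marked. By Chernoff's bound, w.h.p.\ only $O(dF)$ points and $O(dFN)$ sites are kept, at all times. Clusters are $10R$ apart, so each site serves a single track and has $O(F)$ pending tokens. The memory is therefore at most
\begin{equation}\label{eq:memory}
F^3q^2d^{O(1)}\le n^{(3+6A_0)/R^4+o(1)}\le n^{A/c^4}.
\end{equation}

\emph{Case $\no$.} We may assume that (4) does not reject. If there are at least $(1+2\theta)k$ tracks, then w.h.p.\ (5) rejects, so assume there are fewer. Fix at least $\alpha k$ \emph{special} points that are pairwise $10R$ apart. If $r$ denotes the number of special points on a track, then
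\begin{equation}\label{eq:excess}
\sum_{\text{tracks with }r\ge2}(r-1)\ge\theta k .
\end{equation}

Consider a track with special points $y_1,\dots,y_r$ in order of arrival, where $r\ge2$, and with $g$ alarming points. Let $h_i\in\{1,\dots,T\}$ be the height of the smallest node containing $y_i$ and $y_{i+1}$. If $h_{i+1}\le h_i$, this node also contains $y_{i+2}$. Let $w$ be its child containing $y_i$. Then $x_w$ is alarming, as it cannot be within $1$ of both $y_{i+1}$ and $y_{i+2}$. This point arrives no earlier than $y_i$ and before $y_{i+1}$, so different $i$ give different points. Thus $h_1,\dots,h_{r-1}$ splits into at most $g+1$ strictly increasing runs, and
\begin{equation}\label{eq:runs}
r-1\le T(g+1).
\end{equation}

Suppose $g=0$. Let $v$ be the smallest node containing $y_1$ and the first point of the track. We claim that $|x_v-y_1|\le2$ and $y_2\notin v$. This is clear if $v$ is a leaf. Otherwise the track begins in a child $w$ that precedes $y_1$. Since $x_w$ is not alarming, all later points of the track in $v$ lie in $B(x_w,1)$, which gives the claim. Now $|y_2-x_v|\ge10R-2>3R+2$. By Proposition~\ref{prop:alarm}, an alarm is raised by a token whose site is within $4R+3<5R$ of $y_1$. Different tracks give different such sites.

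By \eqref{eq:excess} and \eqref{eq:runs}, the alarming points and the sites that raise alarms together number at least $\theta k/(2T)$. W.h.p.\ one of them is marked, and the algorithm rejects.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Take $\alpha=1+\eta/3$, and run the algorithm in parallel for the $O(\log n)$ values $k'=\lfloor\alpha^i\rfloor\le\alpha n$. Output $\alpha k'$ for the least accepted $k'$, or $n$ if there is none. W.h.p.\ no run accepts an $(\alpha k',\delta)$-far stream. On a $(k,\eps,\delta)$-separated stream, w.h.p.\ some $k'\le\alpha k$ is accepted, and $\alpha^2\le1+\eta$.
\end{proof}

\begin{remark}
The separation can be relaxed. Suppose the clusters are only $6\eps$ apart, and each is within distance $\delta$ of fewer than $\Lambda$ others. Then the tracks are still the clusters, and a site serves at most $\Lambda$ tracks. The same proof applies with $\Lambda$ times the memory.
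\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}
A cluster will take one random step at each of $L$ time scales. Independent steps add up to $\sqrt L$ step lengths. In the far case, the first steps at all scales are equal, and add up to $L$ step lengths. To see the difference, an algorithm must remember the first step at some scale. We show that it cannot tell which step is first.

\subsection{The Hard Streams}
Notation in this section is independent of Section~\ref{sec:upper}. Let $g=\lceil5\alpha\rceil$. By scaling, take $\delta=1/g$ and $\eps=1/(gc)$. Let $L$ be the least multiple of $g$ with $L\ge44/\eps^2$, so that $L$ is at most an absolute constant times $(\alpha c)^2$. Put
\[
K=\lfloor\sqrt n\rfloor,\quad k=4K,\quad m=\lfloor K^{1/(40L^2)}\rfloor,\quad t=m^L,\quad d=\lceil24\ln n\rceil .
\]
A point $x\in\T^d$ is given to the algorithm as $d^{-1/2}(\cos x_i,\sin x_i)_{i\le d}\in\R^{2d}$, and distances refer to these vectors. The stream has $t$ \emph{rounds}, which are the leaves of a complete $m$-ary tree of depth $L$. Within a round, points arrive in lexicographic order.

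A \emph{source} has the following independent, uniformly distributed data: an origin $o\in\T^d$, a \emph{step} $\xi_v\in\{\pm\pi/L\}^d$ for each non-root node, and an index $r_v\in\{1,\dots,m\}$ for each internal node. Its position $p_v$ is $o$ plus the steps on the path from the root to $v$. The root is \emph{active}, and the $i$th child of an active node $v$ is active if $i\ge r_v$. At each active leaf $v$ the source emits $p_v+Z$, with fresh noise $Z\sim N(0,I_d/L)$. The path $v_0,\dots,v_L$ from the root to the first active leaf is its \emph{spine}.

The stream has three independent parts.
\begin{itemize}
\item There are $K$ \emph{main sources}. Each has independent coins $b_1,\dots,b_{L-1}$, equal to $1$ with probability $\beta=1/(20L)$ and to $0$ otherwise. If $b_i=1$, the source is silent after $v_i$ ends. Under the law $\nu_j$, where $1\le j\le L$, the steps at $v_1,\dots,v_j$ are all replaced by one uniform step $\xi$.
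\item For each $1\le j<L$ there are $\lfloor K/L\rfloor$ \emph{decoys of class $j$}. These are sources with independent steps, no coins, and $r_v=1$ at all nodes of depth at most $j$.
\item Each round contains \emph{dust}, an independent uniform Poisson process with mean size $K/t$.
\end{itemize}

\begin{lemma}\label{lem:geometry}
W.h.p.\ the stream has length at most $n$. It is w.h.p.\ in $\yes$ if all main sources have law $\nu_1$, and w.h.p.\ in $\no$ if they all have law $\nu_L$.
\end{lemma}
\begin{proof}
There are at most $2K$ sources and w.h.p.\ at most $2K$ dust points, so the length is at most $4Kt\le n$. Regard each dust point as its own source. Points of different sources are independent and uniform. Their squared distance is an average of $d$ independent variables in $[0,4]$ with mean $2$. By Hoeffding's inequality it is below $1$ with probability at most $e^{-d/8}\le n^{-3}$. So w.h.p.\ different sources are at distance at least $1\ge\delta$.

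Let $X$ be the sum of the noise and at most $L$ independent steps. Its coordinates are independent and subgaussian with variance proxy $\sigma^2=11/L$. Hence $\E e^{X_i^2/(4\sigma^2)}\le\sqrt2$, and
\[
\Pr(|X|^2>4\sigma^2d)\le(\sqrt2/e)^d .
\]
As $4\sigma^2\le\eps^2$, w.h.p.\ each such sum moves an embedded point by at most $\eps$. This proves the claim for $\nu_1$.

Under $\nu_L$, w.h.p.\ at least $0.9K$ main sources have all coins $0$ and $r_{v_i}<m$ for all $i<L$. At the last leaf of $v_i$, such a source emits a point within $\eps$ of $o+i\xi$. For $i=0,L/g,\dots,(g-1)L/g$, the points $o+i\xi$ differ by at least $\pi/g$ in every coordinate, so they are at least $2/g$ apart. This gives $0.9Kg\ge\alpha k$ points with pairwise distances at least $\delta$.
\end{proof}

\subsection{Inserting a Noisy Point}
The next lemma says that one more noisy point almost never makes a memory state noticeably less likely. So a state cannot certify that a source has been silent. It matters that the error is much smaller than $1/K$.

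\begin{lemma}\label{lem:insertion}
Let $\mathcal D$ be the dust of one round, and let $M$ be a function of finite subsets of $\T^d$ with at most $2^t$ values. There is a function $e\ge0$ on $\T^d$, with $\int e\le1/(Kt^2)$, such that for every $p\in\T^d$ and every function $\psi$ with values in $[0,2]$,
\[
\E\,\psi\big(M(\mathcal D\cup\{p+Z\})\big)\ge\Big(1-\frac1{2t}\Big)\E\,\psi\big(M(\mathcal D)\big)-2e(p).
\]
\end{lemma}

The proof is in Section~\ref{sec:insertion}.

\subsection{Aligning One More Step}
\begin{proposition}\label{prop:hybrid}
Consider a deterministic algorithm with $s$ bits, where $1\le s\le t$, and let $1\le j<L$. Changing the law of all main sources from $\nu_j$ to $\nu_{j+1}$ changes the acceptance probability by at most $75L\sqrt{s/m}$.
\end{proposition}
\begin{proof}
Give each main source, independently, law $\nu_{j+1}$ with probability $\lambda\in(0,1)$ and law $\nu_j$ otherwise. By symmetry, the derivative of the acceptance probability in $\lambda$ is $K\Delta$, where $\Delta$ is the effect of changing the first source from $\nu_j$ to $\nu_{j+1}$.

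For the first source write $v=v_j$, $w=v_{j+1}$, $p=p_v$ and $b=b_j$. Let $\mathcal E$ be the event that its coins $b_i$ with $i>j$ are all $0$. The node $w$ is uniform at its depth. Since the origin is uniform, $p$ is uniform and independent of $(w,\xi)$.

The \emph{record} of another source consists of its law, its origin, its steps and indices at depths at most $j$, and its coins. There is one exception: its coin $b_j$ is omitted unless its own node $v_j$ strictly precedes $v$. Let $W$ list the records of all other sources. Given $v$ and $W$, the points from these sources and from the dust are mutually independent across the following periods: before $v$, each child of $v$, and after $v$.

Let $M$ be the state when $v$ ends. Let $P_\zeta$ be its law given $\mathcal E,w,p,W$ and $\xi_w=\zeta$. Given $\mathcal E,v,p,W,M$ and $\xi$, let $G(M,\xi)$ be the acceptance probability when $b=0$ minus that when $b=1$. The second of these probabilities does not depend on $\xi$.

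If $\mathcal E$ fails or $b=1$, the first source emits only inside $v$, and its two laws give the same distribution of streams. Hence, with $\xi'$ an independent copy of $\xi$,
\[
\Delta=(1-\beta)\Pr(\mathcal E)\;\E\sum_M\big(P_\xi(M)-P_{\xi'}(M)\big)G(M,\xi).
\]
Here the term subtracted in $G$ contributes zero, by the symmetry between $\xi$ and $\xi'$. Cauchy--Schwarz gives $\Delta^2\le2HV$, where
\[
H=\E\sum_M\Big(\sqrt{P_\xi(M)}-\sqrt{P_{\xi'}(M)}\Big)^2,\qquad
V=\E\sum_M\big(P_\xi(M)+P_{\xi'}(M)\big)G(M,\xi)^2 .
\]

\emph{Bounding $V$.} For the $i$th main source, let $b^{(i)}$ be its coin $b_j$. Let $G_i$ be the variable $1_{\mathcal E}G(M,\xi)$ defined with that source in place of the first, and put $D_i=(\beta-b^{(i)})G_i$.

The $D_i$ are orthogonal. To see this, condition on the spines, and suppose the node $v_j$ of source $i'\ne i$ does not strictly precede that of source $i$. Then $b^{(i')}$ is absent from the records used in $G_i$ and affects neither of the two states. It is therefore independent of $(D_i,G_{i'})$, and $\E D_iD_{i'}=0$.

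Let $Y$ be the indicator of acceptance. By the definition of $G$,
\[
\E\,YD_i=\beta(1-\beta)\E G_i^2=\E D_i^2 .
\]
So $D=\sum_iD_i$ satisfies $\|D\|_2^2=\E\,YD\le\|D\|_2$, which gives $K\beta(1-\beta)\E G_1^2\le1$. Given $\mathcal E,w,p,W,\xi$, the state has law $\lambda P_\xi+(1-\lambda)\E_{\xi'}P_{\xi'}$. Both $1-\beta$ and $\Pr(\mathcal E)$ are at least $0.95$. Therefore
\begin{equation}\label{eq:V}
V\le\frac{25L}{K\min(\lambda,1-\lambda)} .
\end{equation}

\emph{Bounding $H$.} Fix $w$, and let $M_w$ be the state just before $w$ begins. Define
\[
\phi_w(W,p,M_w)=\E_{\xi,\xi'}\sum_M\Big(\sqrt{P_\xi(M\mid M_w)}-\sqrt{P_{\xi'}(M\mid M_w)}\Big)^2\in[0,2].
\]
Here $P_\zeta(\cdot\mid M_w)$ is defined for every state, by running the algorithm from that state. Let $\Phi_w=\E\phi_w$. The first source is silent before $w$, so convexity of squared Hellinger distance gives $H\le\E_w\Phi_w$.

Now replace the first source by an extra decoy of class $j$, and let $p$ be its position at $v$. From the beginning of $w$ to the end of $v$, given $p$ and $\xi_w$, it behaves exactly as the first source does on $\mathcal E$. However, it also emits before $w$. Let $\Phi_w^+$ be the expectation of the same function $\phi_w$ in this experiment.

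We pass from $\Phi_w$ to $\Phi^+_w$ by inserting the decoy's earlier emissions one round at a time, from the latest to the earliest. When treating a round, condition on everything except its dust and the decoy's noise in it. The decoy has not emitted in any earlier round. So the map from the added points to the state after this round is independent of the decoy's position, which is uniform. Also, $\phi_w$ is a function of that state. Lemma~\ref{lem:insertion} applies in each of the at most $t$ rounds in which the decoy is active, and yields
\begin{equation}\label{eq:domination}
\Phi_w^+\ge\Big(1-\frac1{2t}\Big)^t\Phi_w-\frac2{Kt}\ge\frac{\Phi_w}2-\frac2{Kt}.
\end{equation}

In the new experiment there are at least $K/L$ exchangeable decoys of class $j$. Let $W^+$ list the records of all sources. For a child $w$ of $v$, let $X_w$ consist of all steps, indices, noise and dust at $w$ and below. Given $W^+$, the $X_w$ are independent of each other and of the earlier rounds. The earlier input affects $M$ only through $M_w$. The chain rule for mutual information, in nats, therefore gives
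\[
s\ge\sum_{w}I(M;X_w\mid M_w,W^+)\ge\sum_w\sum_{i}I(M;\xi^{(i)}_w\mid M_w,W^+).
\]
Here $i$ ranges over the decoys of class $j$, whose steps $\xi_w^{(i)}$ are conditionally independent.

We have $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$. By the triangle inequality through the averaged law, and by symmetry among the decoys, each term of the double sum is at least $\Phi_w^+/4$. So the average of $\Phi_w^+$ over the $m$ children of any $v$ is at most $4sL/(Km)$. With \eqref{eq:domination},
\begin{equation}\label{eq:H}
H\le\frac{8sL}{Km}+\frac4{Kt}\le\frac{12sL}{Km}.
\end{equation}

By \eqref{eq:V} and \eqref{eq:H},
\[
K|\Delta|\le25L\sqrt{s/m}\,\min(\lambda,1-\lambda)^{-1/2}.
\]
The last factor has integral $2\sqrt2<3$ over $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
By Lemma~\ref{lem:geometry}, we can fix the random string so that the acceptance probabilities under $\nu_1$ and $\nu_L$ differ by at least $1/4$. Either $s>t\ge m$, or Proposition~\ref{prop:hybrid} gives $75L^2\sqrt{s/m}\ge1/4$. In both cases, for large $n$,
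\[
s\ge\frac{m}{(300L^2)^2}\ge n^{1/(100L^2)}\ge n^{a/(\alpha c)^4}.\qedhere
\]
\end{proof}

\section{Proof of the Insertion Lemma}\label{sec:insertion}
For a value $y$ of $M$, let $P_y=\Pr(M(\mathcal D)=y)$. Call $y$ \emph{rare} if $P_y<2^{-t}K^{-2}$. The rare values have total probability at most $K^{-2}$. For any other value, put
\[
h_y(x)=\frac{\Pr(M(\mathcal D\cup\{x\})=y)}{P_y},\qquad f_y=\max(1-h_y,0).
\]
Let $\kappa=K/t$. By Jensen's inequality and the two formulas in \eqref{eq:poisson},
\[
e^{-\kappa\int f_yh_y}\le\E\Big[e^{-\sum_{x\in\mathcal D}f_y(x)}\Bigm|M(\mathcal D)=y\Big]\le\frac{e^{-\kappa\int(1-e^{-f_y})}}{P_y}.
\]
Since $1-e^{-f}\ge f-f^2/2$ and $f_y(1-h_y)=f_y^2$, this gives $\kappa\|f_y\|_2^2/2\le\ln(1/P_y)$. For large $n$ we have $\ln K\le t$, so
\[
\|f_y\|_2^2\le6t^2/K .
\]
By \eqref{eq:hyper} and Markov's inequality, the set of $p$ with $\mathcal Nf_y(p)>1/(2t)$ has measure at most $(24t^4/K)^{1+1/(2L)}$.

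Let $e(p)$ be the sum of $P_y$ over the values that are rare or have $\mathcal Nf_y(p)>1/(2t)$. As $K^{1/(2L)}\ge t^{20}$, for large $n$,
\[
\int e\le K^{-2}+\frac{(24t^4)^2}{Kt^{20}}\le\frac1{Kt^2}.
\]
For every other value $y$,
\[
\Pr\big(M(\mathcal D\cup\{p+Z\})=y\big)=P_y\,\mathcal Nh_y(p)\ge P_y\big(1-\mathcal Nf_y(p)\big)\ge\Big(1-\frac1{2t}\Big)P_y .
\]
Multiplying by $\psi(y)$ and summing proves Lemma~\ref{lem:insertion}. \qed

\section{Conclusions}\label{sec:conclusions}
For a fixed ratio between the two counts and a fixed, large enough $c=\delta/\eps$, verifying the number of well-separated clusters in one pass takes $n^{\Theta(1/c^4)}$ bits. The dependence on the dimension seen in \cite{GKSY} is thus inherent in their problem. For separated clusters it is much milder than the limits of locality-sensitive hashing would suggest.

Our algorithm may reject a clusterable set whose clusters touch. For the unrestricted problem of \cite{GKSY} we therefore prove only the lower bound, and do not determine the exponent. The algorithm also relies on seeing the stream in order, so it is not a distributed sketch, and its polylogarithmic factors have degree growing with $c$. The best dependence on $\alpha$, and the regime in which $c$ grows with $n$, are not settled here.

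\end{document}
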